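# A Gap in the Root-*n* Bandwidths of the MAVE Algorithm for Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MAVE algorithm for the single-index model divides its bandwidth by $\sqrt2$ at each iteration until a final value $h$ is reached, and then iterates until convergence. We find its limit distribution for $n^{-1+c}\le h=O(n^{-1/5})$. We assume a smooth link, a smooth and rapidly decreasing design density, a smooth compactly supported kernel, fixed trimming, a sufficiently accurate initial estimator, and independent errors with all moments and finite Fisher information. The estimation error is not monotone in $h$. Root-$n$ consistency is lost for $n^{-1/2}\ll h\ll n^{-1/3}$, the worst bandwidth is of order $n^{-2/5}$, and root-$n$ consistency returns for $h=O(n^{-1/2})$. In the lower part of the gap the limit is the end point of a gradient flow in a Gaussian field. Below the gap the estimator is asymptotically normal, with a covariance that does not depend on $h$ and is at most three times the inverse of the trimmed least squares information matrix.

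*Key words and phrases:* Bandwidth; Gaussian field; Gradient flow; MAVE method; Under-smoothing.

## 1 Introduction

Single index models let a regression function be nonparametric while requiring only one-dimensional smoothing. They take the form

$$Y=g(\theta_0^\top X)+\varepsilon, \tag{1}$$

where the link $g$ is unknown and $\theta_0\in\mathbb R^p$, $p\ge2$, has unit length. Kernel estimators of $\theta_0$ include those of Ichimura (1993) and Härdle, Hall and Ichimura (1993), and the minimum average variance estimator (MAVE) of Xia et al. (2002). Xia, Härdle and Linton (2009), called XHL hereafter, gave an explicit MAVE algorithm in which the bandwidth is divided by $\sqrt2$ at each iteration until it reaches a final value $h$. They showed that each iteration roughly halves the error and that the limit is root-$n$ consistent without under-smoothing. We ask the opposite question: *what does this algorithm return if the bandwidth is allowed to keep falling?*

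Three lines of work bear on the question. (1) *Theory for MAVE:* Xia (2006) and XHL treat bandwidths for which the estimator is asymptotically linear. XHL take $h$ near $n^{-1/5}$, and their convergence theorem needs the current error to be $o(h^2)$, which fails once $h=O(n^{-1/4})$. The recent expansion of Xu et al. (2026) for a related estimator needs a link bandwidth of larger order than $n^{-1/3}$. (2) *Small bandwidth asymptotics:* Cattaneo, Crump and Jansson (2014) for average derivatives, and Cattaneo, Jansson and Nagasawa (2026) for convex pairwise difference estimators, keep a quadratic term that is usually discarded. Their limits are normal, with a variance that grows as $h$ decreases. The parameter does not enter the kernel in these problems, and the answer does not depend on how the estimator is computed. (3) *Decreasing bandwidths:* Hristache, Juditsky and Spokoiny (2001) also shrink the window from one iteration to the next, but stop while the local slopes are still informative.

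This paper follows the algorithm almost down to $h=1/n$, where a window contains only a bounded number of observations. Under conditions (C1)–(C5) of section 3, the outcome is as follows.

| Final bandwidth | Exact order of the error | Limit |
|---|---|---|
| $n^{-1/3}\lesssim h\lesssim n^{-1/5}$ | $n^{-1/2}$ | normal |
| $n^{-2/5}\ll h\ll n^{-1/3}$ | $n^{-1}h^{-3/2}$ | normal |
| $n^{-1/2}\ll h\lesssim n^{-2/5}$ | $h$ | end point of a random gradient flow |
| $n^{-1+c}\le h\ll n^{-1/2}$ | $n^{-1/2}$ | normal, not depending on $h$ |

The first two rows are of the type found by Cattaneo, Crump and Jansson (2014). The last two are properties of the algorithm, and they are our main concern. Under the same conditions we show that (i) the bandwidths giving root-$n$ consistency form two separate ranges; (ii) below the gap, the limit law is fixed by the few iterations at which the bandwidth passes $n^{-1/3}$; (iii) the variance added by those iterations has a bound that holds for every admissible link, design, kernel and dimension; (iv) within the gap, root-$n$ consistency is destroyed only by the iterations made after the bandwidth has stopped falling.

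Section 2 recalls the algorithm and section 3 states the results. The theorems are proved in section 4 and the lemmas in section 5.

## 2 The MAVE method

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from (1), and put $X_{ij}=X_i-X_j$. For a unit vector $\theta$ and a bandwidth $h$, let

$$u_{ij}=\frac{\theta^\top X_{ij}}h,\qquad \hat f_j=\frac1{nh}\sum_iK(u_{ij}),\qquad w_{ij}=\frac{K(u_{ij})}{nh\hat f_j},\qquad \hat\rho_j=\varrho(\hat f_j),$$

where $K$ is a kernel and $\varrho$ a trimming function. Starting from $\theta_1$ and $h_1$, repeat the following steps.

**Step 1:** Compute the weights at $\theta=\theta_\tau$ with bandwidth $h_\tau$. For each $j$ with $\hat\rho_j>0$, let $(a_j,d_j)$ minimize $\sum_iw_{ij}(Y_i-a-d\theta^\top X_{ij})^2$.

**Step 2:** With the weights and $(a_j,d_j)$ fixed, let $\tilde\theta\in\mathbb R^p$ minimize $\sum_{i,j}\hat\rho_jw_{ij}(Y_i-a_j-d_j\tilde\theta^\top X_{ij})^2$.

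**Step 3:** Set $\theta_{\tau+1}=\tilde\theta/|\tilde\theta|$ and $h_{\tau+1}=\max\{h,h_\tau/\sqrt2\}$.

This is the algorithm of XHL, except that our trimming function does not vary with $n$. Let $N$ be the first index with $h_N=h$, and let $\hat\theta=\lim_\tau\theta_\tau$. Where a step or the limit is undefined, any value may be assigned. Our results concern this limit, and not the global minimizer of the MAVE criterion.

Put $m=p-1$ and let $(\theta_0,B)$ be an orthogonal matrix. We use the coordinates

$$\theta(\delta)=(\theta_0+B\delta)/(1+|\delta|^2)^{1/2},\qquad \delta\in\mathbb R^m,$$

and write $\delta_\tau$ and $\hat\delta$ for the coordinates of $\theta_\tau$ and $\hat\theta$. Thus $\hat\theta-\theta_0=B\hat\delta+O(|\hat\delta|^2)$.

## 3 Main Results

Let $V=\theta_0^\top X$ have density $f$, and put $Z=B^\top X$, $\Sigma(v)=\operatorname{Var}(Z|V=v)$ and $\rho(v)=\varrho\{f(v)\}$. We assume the following.

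(C1) [Design] $X$ has a $C^\infty$ density which, with all its derivatives, decreases faster than any power of $|x|$.

(C2) [Link and errors] $g$ is $C^\infty$ and each of its derivatives has polynomial growth. The error is independent of $X$, with mean zero, variance $\sigma^2>0$, finite moments of all orders, and finite Fisher information for location.

(C3) [Kernel and trimming] $K$ is a symmetric $C^\infty$ density with compact support and $\int u^2K=1$. The function $\varrho:\mathbb R\to[0,1]$ is $C^\infty$ and vanishes on $(-\infty,c_0]$ for some $c_0>0$. The product $\rho g'$ is not identically zero.

(C4) [Bandwidths] $h_1$ and $h$ are non-random. For some $c>0$, $n^{-1/4}\le h_1\le n^{-c}$, $n^{-1+c}\le h\le h_1$ and $h=O(n^{-1/5})$.

(C5) [Initial estimator] $|\theta_1-\theta_0|=o_P(h_1^2\min\{1,n^{2/3}h\})$.

Conditions (C1) and (C2) allow normal designs and errors with polynomial or trigonometric links. The Fisher information is used only in Theorem 3.2(iv). For $h\ge n^{-2/3}$, (C5) is the in-probability form of XHL's requirement $|\theta_1-\theta_0|/h_1^2\to0$. For every $h$ in (C4), it is met by any root-$n$ consistent $\theta_1$ if $h_1\ge n^{-1/12}$.

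Let $J(u)=\int K(u-v)vK(v)\,dv$, an odd function, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$. Define the positive definite matrices

$$W=\int\rho g'^2\Sigma f,\qquad \Sigma_0=\sigma^2W^{-1}\Big(\int\rho^2g'^2\Sigma f\Big)W^{-1},$$

$$A=\sigma^2\|uK\|^2\int\rho\Sigma,\qquad \Gamma=\sigma^4\|J\|^2\int\rho^2\Sigma .$$

We have $\Sigma_0\le\sigma^2W^{-1}$. With $\rho\equiv1$ both sides would equal the covariance found by XHL, which is efficient for normal errors. For $\lambda>0$ put

$$M(\lambda)=\tfrac12(W+A/\lambda)^{-1},\qquad L(\lambda)=I-M(\lambda)W .$$

The matrices $L(\lambda)$ commute. For $\ell>0$ and $k\in\mathbb Z$, let $\ell_k=2^{-3k/2}\ell$ and $J_k(u)=2^{k/4}J(2^{k/2}u)/\|J\|$, and define

$$\Omega(\ell)=\sum_{k,l\in\mathbb Z}\langle J_k,J_l\rangle\,Q_k\Gamma Q_l^\top,\qquad Q_k=\ell_k^{-1/2}\Big\{\prod_{j>k}L(\ell_j)\Big\}M(\ell_k).$$

Since $|Q_k|\le C\min(\ell_k^{1/2},\ell_k^{-1/2})$, the function $\Omega$ is well defined and continuous. It satisfies $\Omega(2^{3/2}\ell)=\Omega(\ell)$.

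**Theorem 3.1 (End of the bandwidth reduction)** *Suppose (C1)–(C5) hold and $nh^3\to0$. Then*

$$\{\Sigma_0+\Omega(nh_1^3)\}^{-1/2}\sqrt n\,\delta_N\xrightarrow{\mathcal L}N(0,I).$$

*Moreover, $0<\Omega(\ell)\le2\sigma^2W^{-1}$ for every $\ell>0$.*

The limit involves neither $h$ nor $\theta_1$. Stopping when the bandwidth reaches any such $h$ therefore gives a root-$n$ estimator with asymptotic covariance at most $3\sigma^2W^{-1}$.

To describe the later iterations, let $\Lambda(u)=\int_u^\infty J$. This function is even and compactly supported, and $\int\Lambda=1$. Define a finite measure on $\mathbb R^m$ by

$$\nu(dz)=\frac{\sigma^4}2\int\rho^2(v)\,P(Z_1-Z_2\in dz\mid V_1=V_2=v)\,dv .$$

With $\mathbb W$ a Gaussian white noise of intensity $du\,\nu(dz)$, let

$$G(t)=\int\Lambda(u+t^\top z)\,\mathbb W(du,dz),\qquad t\in\mathbb R^m .$$

This is a smooth stationary field with $\operatorname{Var}\nabla G(t)=\Gamma$. For $b\ge0$, let $t_b(x)$ solve

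$$t_b'(x)=A^{-1}\{\nabla G(t_b(x))-bWt_b(x)\},\qquad t_b(0)=0. \tag{2}$$

By Lemma 4.4 below, almost surely $t_b(\infty)=\lim_{x\to\infty}t_b(x)$ exists and is not zero.

**Theorem 3.2 (Limit of algorithm)** *Under (C1)–(C5), the algorithm converges with probability tending to one, and the following hold.*

*(i) If $nh^{5/2}\to\infty$, then $(n^{-1}\Sigma_0+n^{-2}h^{-3}W^{-1}\Gamma W^{-1})^{-1/2}\hat\delta\xrightarrow{\mathcal L}N(0,I)$.*

*(ii) If $nh^{5/2}\to b\in[0,\infty)$ and $\sqrt nh\to\infty$, then $\hat\delta/h\xrightarrow{\mathcal L}t_b(\infty)$.*

*(iii) If $\sqrt nh\to a\in(0,\infty)$ and $\Omega(nh_1^3)\to\Omega_*$, then $\sqrt n\,\hat\delta\xrightarrow{\mathcal L}\mathcal N+a\,t_0(\infty)$, where $\mathcal N\sim N(0,\Sigma_0+\Omega_*)$ is independent of $G$.*

*(iv) If $\sqrt nh\to0$, then $\hat\delta-\delta_N=O_P(h)$. Hence Theorem 3.1 holds with $\hat\delta$ in place of $\delta_N$.*

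Passing to subsequences gives two conclusions under (C1)–(C5). First, *$\hat\theta$ is root-$n$ consistent if and only if $\min\{nh^2,(nh^3)^{-1}\}$ is bounded*. Second, the error is always $O_P(n^{-2/5})$, and this is its exact order when $h\asymp n^{-2/5}$.

In the higher order expansion of XHL, the displayed term that grows as $h$ decreases is of order $1/(nh)$. Extrapolated beyond its stated range, it would predict a loss of root-$n$ consistency for $h\ll n^{-1/2}$. Part (iv) shows that root-$n$ consistency holds there.

**Theorem 3.3 (Speed of algorithm)** *Suppose (C1)–(C5) hold, and let $a^*$ be the largest eigenvalue of $W^{-1}A$. In case (i) of Theorem 3.2, the Jacobian of one iteration at $\hat\delta$ has spectral radius*

$$1-\frac{nh^3}{2(nh^3+a^*)}\{1+o_P(1)\}.$$

*In case (ii), $h^{-1}\delta_{N+\lfloor2xh^{-1/2}\rfloor}\xrightarrow{\mathcal L}t_b(x)$ for every fixed $x\ge0$.*

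Thus in case (i) the factor $1/2$ of XHL holds exactly when $nh^3\to\infty$. Below that scale the slopes $d_j$ are mostly noise, which inflates the matrix inverted in Step 2. The steps then shrink so fast that their sum over the rest of the bandwidth reduction is negligible. At the final bandwidth the algorithm moves slowly, and for $h\ll n^{-2/5}$ it is caught within distance $O_P(h)$ by a local maximum of the noise.

## 4 Proof of Theorems

In Lemmas 4.1–4.3, $h$ stands for any of the $O(\log n)$ bandwidths $h_1,\dots,h_N$. Put

$$\lambda=nh^3,\qquad \kappa=(nh)^{-1/2},\qquad s=n^{-1}h^{-3/2}=(n\lambda)^{-1/2}.$$

The constant $\eta>0$ depends only on $c$ and may decrease from line to line.

We let the true index vary by setting $Y_i=g\{\theta(\vartheta)^\top X_i\}+\varepsilon_i$. The actual data correspond to $\vartheta=0$. Let $\mathcal R_h$ be the region $|\delta|,|\vartheta|\le(h+n^{-1/2})\log n$, and let $\partial$ denote differentiation in $(\delta,\vartheta)$. Following Erdős, Knowles and Yau (2013), we write $R\prec a$, or $R=O_\prec(a)$, if for all $\epsilon,D>0$ and large $n$ we have $|R|\le n^\epsilon a$ with probability at least $1-n^{-D}$. Such bounds are uniform over $\mathcal R_h$, the bandwidths and the indices $i,j$, unless a point is fixed.

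With Step 1 carried out at $\theta=\theta(\delta)$, define

$$\psi(\delta,\vartheta)=\frac1n\sum_{i,j}\hat\rho_jd_jw_{ij}Z_{ij}(Y_i-a_j-d_j\theta^\top X_{ij}),$$

$$S_n=\frac1n\sum_i(\rho g')(V_i)\{Z_i-E(Z_i|V_i)\}\varepsilon_i,$$

$$U_h(\delta)=-\frac1{2n^2h^2}\sum_{i\ne l}\frac\rho f(V_i)\,Z_{il}\,J\Big(\frac{V_{il}+\delta^\top Z_{il}}h\Big)\varepsilon_i\varepsilon_l .$$

Let $F(\delta,\vartheta)$ be the coordinate of the next iterate. An omitted $\vartheta$ means $\vartheta=0$.

**Lemma 4.1 (Numerator)** *We have $\psi=-W(\delta-\vartheta)+S_n+U_h(\delta)+R$, where $S_n\prec n^{-1/2}$, $U_h\prec s$ and*

$$|R|+h|\partial R|\prec n^{-\eta}(h+s),\qquad R(0,0)\prec h^4+n^{-\eta}(n^{-1/2}+s).$$

**Lemma 4.2 (One iteration)** *With $M=M(\lambda)$, we have $F=\delta+\hat M\psi$, where $\hat M-M\prec n^{-\eta}\min(1,\lambda)$. Moreover,*

$$\partial_\delta F=I-MW+O_\prec(n^{-\eta}),\qquad \partial_\vartheta F=MW+O_\prec(n^{-\eta}),$$

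$$F(0,0)=M\{S_n+U_h(0)\}+O_\prec(h^4+n^{-1/2-\eta}).$$

**Lemma 4.3 (Gaussian limits)** *For non-random $\delta_n\to0$, the process $t\mapsto U_h(\delta_n+ht)/s$ converges in law to $\nabla G$ in $C^1$ on compact sets. Also $\sqrt nS_n\xrightarrow{\mathcal L}N(0,W\Sigma_0W)$.*

*Finitely many of these quantities, at bandwidths whose ratios are fixed or tend to $0$ or $\infty$, have a joint normal limit. In this limit $\sqrt nS_n$ is independent of the rest, and terms whose bandwidth ratio tends to zero are independent. The values of $U_h(0)/s$ at bandwidths $2^{-k/2}h$ and $2^{-l/2}h$ have limiting covariance $\langle J_k,J_l\rangle\Gamma$.*

**Lemma 4.4 (Gradient flow)** *For each $b\ge0$, almost surely the solution of (2) converges to a nondegenerate local minimum of $H_b(t)=\frac b2t^\top Wt-G(t)$, and this limit is not $0$.*

Call a $C^1$ vector field $\phi$ *$\epsilon$-stable* if every sequence $t_{k+1}=t_k+\alpha E_k\tilde\phi(t_k)$ with

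$$|t_0|\le\epsilon,\qquad 0<\alpha\le\epsilon,\qquad |E_k-A^{-1}|\le\epsilon,\qquad \|\tilde\phi-\phi\|_{C^1(|t|\le1/\epsilon)}\le\epsilon$$

stays in $|t|\le1/\epsilon$ and converges. In that case every field within $\epsilon/2$ of $\phi$ in the same norm is $\epsilon'$-stable for all $\epsilon'\le\epsilon/2$.

**Lemma 4.5 (Stability)** *Suppose $H$ is $C^2$ and the solution of $t'=-A^{-1}\nabla H(t)$, $t(0)=0$, converges to a nondegenerate local minimum $t(\infty)$. Then $-\nabla H$ is $\epsilon$-stable for small $\epsilon$. As $\epsilon\to0$, uniformly over the sequences above, $t_{\lfloor x/\alpha\rfloor}\to t(x)$ for each $x$, and $\lim_kt_k\to t(\infty)$.*

From now on $h$ is the final bandwidth. Put $\lambda_k=nh_k^3$, $M_k=M(\lambda_k)$, $L_k=L(\lambda_k)$ and $\Pi_{k,l}=L_{l-1}\cdots L_k$.

**Lemma 4.6 (Bandwidth reduction)** *Let $\delta_1=o_P(h_1^2)$. Uniformly in $|\vartheta|\le n^{-1/2}$, we have $\delta_N=O_P(h^2+n^{-1/2})$. If $nh^3\to0$, then*

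$$\delta_N=\vartheta+W^{-1}S_n+\sum_{k<N}\Pi_{k+1,N}M_kU_{h_k}(0)+o_P(n^{-1/2}), \tag{3}$$

*and, with probability tending to one, two such runs satisfy*

$$|\delta_N-\delta_N'-(\vartheta-\vartheta')|\le Cn^{-2/3}h_1^{-2}|\delta_1-\delta_1'|+o(1)|\vartheta-\vartheta'| \tag{4}$$

*for all $|\vartheta|,|\vartheta'|\le n^{-1/2}$.*

**Proof of Theorem 3.1** After multiplication by $\sqrt n$, the $k$th summand in (3) is $\lambda_k^{-1/2}\Pi_{k+1,N}M_k$ times the standardized value of $U_{h_k}(0)$. Its $L^2$ norm is at most $C\min(\lambda_k^{1/2},\lambda_k^{-1/2})$. Up to an arbitrarily small error, only boundedly many terms with $\lambda_k\asymp1$ therefore matter. We have $\lambda_1\to\infty$ and $\lambda_{N-1}\to0$. Along any subsequence on which $\log(nh_1^3)$ converges modulo $\log2^{3/2}$, Lemma 4.3 gives the normal limit with the stated covariance.

For $y\ne0$ we have $y^\top\Omega y=\|\sum_k\Gamma^{1/2}Q_k^\top y\,J_k\|^2$. The coefficients are summable and nonzero, since each $Q_k$ is invertible. After the substitution $u=e^x$, the $J_k$ become equally spaced translates of a multiple of $e^{x/2}J(e^x)$. The Fourier transform of this function is analytic and not identically zero. No nontrivial summable combination of the translates can vanish, so $\Omega>0$.

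Young's inequality gives $\|J\|\le\|uK\|$, and hence $\Gamma\le\sigma^2A$. The array $\langle J_k,J_l\rangle$ is nonnegative definite, so $\Omega\le\sigma^2\sum\langle J_k,J_l\rangle Q_kAQ_l^\top$. In coordinates where $W=I$ and $A$ is diagonal, the last sum is diagonal. Its entry for an eigenvalue $a$ of $A$ is at most $(\sum_k\pi_k)^2$, where

$$\pi_k=\frac{\sqrt{x_k}}{2(1+x_k)}\prod_{j>k}\frac{1+x_j/2}{1+x_j},\qquad x_k=\ell_k/a .$$

Put $\beta=2^{-3/2}$, so that $x_{j+1}=\beta x_j$. By Hölder's inequality, $1+x/2\le(1+\beta x)^{2/3}(1+x)^{1/3}$. The product therefore telescopes to at most $(1+\beta x_k)^{-2/3}$, and

$$\pi_k\le\varphi(x_k),\qquad \varphi(x)=\frac{\sqrt x}{2(1+x)\sqrt{1+\beta x}} .$$

The function $\varphi$ is at most $1/4$ and is unimodal in $\log x$. Hence

$$\sum_k\pi_k\le\frac14+\frac1{\log(1/\beta)}\int_0^\infty\varphi(x)\frac{dx}x=\frac14+\frac{\arccos\sqrt\beta}{\sqrt{1-\beta}\,\log(1/\beta)}<1.37<\sqrt2 .\qquad\blacksquare$$

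**Proof of Theorems 3.2 and 3.3** Every subsequence has a further subsequence falling under one of the four cases, so it suffices to prove convergence of the algorithm in each. Write $b_n=nh^{5/2}=h/s$.

*Case (i).* Use the norm $|\delta|_W=(\delta^\top W\delta)^{1/2}$. By Lemmas 4.1 and 4.3, $\partial_\delta\psi=-W+o_P(1)$ uniformly on $|\delta|_W\le h$, and

$$\psi(0)=S_n+U_h(0)+o_P(n^{-1/2}+s)=o_P(h).$$

So $\delta\mapsto\delta+W^{-1}\psi(\delta)$ is a contraction of this ball. Hence $\psi$ has a unique zero there, namely $\delta^*=\{W^{-1}+o_P(1)\}\psi(0)$. By Lemma 4.2,

$$F(\delta)-\delta^*=\{I-MW+o_P(|M|)\}(\delta-\delta^*)$$

uniformly on the ball. The matrix $MW$ is self-adjoint for $|\cdot|_W$. Its eigenvalues are $\lambda/\{2(\lambda+a)\}$, where $a$ runs over the eigenvalues of $W^{-1}A$, and they are all of the order of $|M|$. Since $\delta_N=o_P(h)$, the iterates converge to $\delta^*$. Lemma 4.3 gives the limit law. The Jacobian at $\delta^*$ is $I+\hat M\partial_\delta\psi=I-MW+o_P(|M|)$, which gives the spectral radius.

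In the remaining cases $\lambda\to0$, so $\hat M=\frac\lambda2\{A^{-1}+o_P(1)\}$. Also $\lambda s/h=h^{1/2}$. In the variable $t=(\delta-\delta^\circ)/h$, for any centre $\delta^\circ$, an iteration within $\mathcal R_h$ reads

$$t\mapsto t+\tfrac12h^{1/2}\{A^{-1}+o_P(1)\}\,\psi(\delta^\circ+ht)/s. \tag{5}$$

*Cases (ii) and (iii).* By Lemmas 4.1 and 4.3, $\psi(h\,\cdot)/s$ converges in law to $-\nabla H_b$ in $C^1$ on compact sets. In case (ii), $\delta_N/h\to0$ in probability. Skorokhod's representation, (5) and Lemmas 4.4 and 4.5 then give both assertions about this case.

In case (iii), $b=0$. By (3) and Lemma 4.3, $\delta_N/h$ converges jointly with the field to $\mathcal N/a$, and $\mathcal N$ is independent of $G$. By stationarity, $G(\mathcal N/a+\cdot)$ is a copy of $G$ independent of $\mathcal N$. The same argument applies with centre $\delta_N$.

*Case (iv).* Now $\delta_N/h$ is unbounded and depends on the data, so it might select an atypical part of the field. We exclude this by randomizing the true index.

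Let $\epsilon_n\to0$ with $\epsilon_n\ge(\log n)^{-1/2}$, and put $\Phi_z(t)=U_h(z/\sqrt n+ht)/s$. Let $\mathcal G_\epsilon$ be the interior of the set of $\epsilon$-stable fields, in the topology of $C^1$ convergence on compact sets. By Lemmas 4.4 and 4.5, $P(\nabla G\in\mathcal G_\epsilon)\to1$ as $\epsilon\to0$. Lemma 4.3 and the portmanteau theorem give $P(\Phi_z\notin\mathcal G_{2\epsilon_n})\to0$ for each fixed $z$. By Fubini's theorem, for each $C$ the set

$$\mathcal B_n=\{z:|z|\le C,\ \Phi_z\notin\mathcal G_{2\epsilon_n}\}$$

has Lebesgue measure $o_P(1)$. This set does not involve $\vartheta$.

Let $\delta^\circ$ be the value of $\delta_N$ obtained from $\delta_1=0$. Take $\vartheta=y/\sqrt n$, where $y$ is uniform on the unit ball and independent of the $(X_i,\varepsilon_i)$, and put $z(y)=\sqrt n\,\delta^\circ$. By Lemma 4.6, $\sup_y|z(y)|=O_P(1)$. By (4), with probability tending to one,

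$$|z(y)-z(y')|\ge|y-y'|/2\quad\text{for all }y,y'.$$

The preimage of $\mathcal B_n$ then has at most $2^m$ times its measure. Consequently $\Phi_{z(y)}$ is $2\epsilon_n$-stable with probability tending to one.

By Lemma 4.1, $\psi(\delta^\circ+h\,\cdot,\vartheta)/s-\Phi_{z(y)}\prec n^{-\eta}$ in $C^1(|t|\le1/\epsilon_n)$. Hence the event

$$\mathcal A_n=\{\psi(\delta^\circ+h\,\cdot)/s\ \text{is }\epsilon_n\text{-stable}\},$$

with $\psi$ and $\delta^\circ$ computed from the sample $(X_i,Y_i)$ at hand, has probability tending to one after averaging over $y$. The same is therefore true for some non-random sequence $y_n$ in the unit ball. By (C1) and (C2), the family indexed by $\vartheta$ is differentiable in quadratic mean. The laws of the sample under $\vartheta=0$ and $\vartheta=y_n/\sqrt n$ are thus mutually contiguous (van der Vaart, 1998, Theorem 7.2 and Example 6.5). So $P(\mathcal A_n)\to1$ for the actual data.

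Finally, (4) and (C5) give $\delta_N-\delta^\circ=o_P(h)$. If $\epsilon_n\to0$ slowly enough, (5) is one of the sequences in the definition of $\epsilon_n$-stability. With probability tending to one it converges and $|\hat\delta-\delta_N|\le2h/\epsilon_n$. Since $\epsilon_n$ can tend to zero arbitrarily slowly, $\hat\delta-\delta_N=O_P(h)$. ∎

## 5 Proofs of the Lemmas

We begin with two auxiliary results. Again $h$ is any of $h_1,\dots,h_N$.

Put $T_i=\theta(\delta)^\top X_i$ and $q=|\delta|+|\vartheta|\prec h+n^{-1/2}$. Bernstein's inequality and a grid argument give

$$\frac1{nh}\sum_i\phi\Big(\frac{T_i-v}h\Big)=f(v)\int\phi+O_\prec(h+\kappa), \tag{6}$$

uniformly in $v$, for Lipschitz $\phi$ with compact support. The bound is also uniform over the one-parameter family of such $\phi$ used below.

Hence every interval of length $h$ contains $O(nh)$ of the $T_i$, and $\hat\rho_j=\rho(T_j)+O_\prec(n^{-\eta})$. Only points $T_j$ in the compact set $\{f\ge c_0/2\}$ contribute. For these, $w_{ij}=O(\kappa^2)$, and the weighted mean $\bar u_j$ and standard deviation $\varsigma_j$ of the $u_{ij}$ satisfy $|\bar u_j|+|\varsigma_j-1|\prec h+\kappa$. Write

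$$\tilde u_{ij}=(u_{ij}-\bar u_j)/\varsigma_j,\qquad [z]_j=\sum_iw_{ij}z_{ij},\qquad \operatorname{av}(z)=\frac1n\sum_j\hat\rho_jz_j .$$

Call a random function $R$ on $\mathcal R_h$ *tame* if there is one $C$ such that $h^k\partial^kR\prec n^C$ for every $k\ge0$. We have $|X_i|,|\varepsilon_i|\prec1$, and each derivative of a normalized kernel sum costs a factor $O_\prec(1/h)$. So $\psi$, $U_h$ and the matrix inverted in Step 2 are tame.

**Lemma 5.1** *Let $R$ be tame and let $a\ge n^{-C}$ be non-random and constant on $\mathcal R_h$. If $R\prec a$ at each fixed point, with uniform probability bounds, then $h^k\partial^kR\prec a$ uniformly on $\mathcal R_h$ for every $k\ge0$.*

**Proof** For $k=0$, take a union bound over a grid of polynomial size. For $k\ge1$, the Landau–Kolmogorov inequality on sets of diameter of order $h$ gives, in supremum norms and for any $l>k$,

$$|h^k\partial^kR|\le C_l\big(|R|+|R|^{1-k/l}|h^l\partial^lR|^{k/l}\big).$$

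Take $l$ large. ∎

In particular, a smooth function of tame arguments that remain in a compact subset of its domain is tame.

**Lemma 5.2** *Fix $(\delta,\vartheta)$ and condition on $T=(T_i)$. For $r=1,\dots,k$, let $z_i^{(r)}$ be functions of the $i$th observation with conditional mean zero and bounded conditional moments of all orders. Let $a_{ij}^{(r)}$ and $c_j$ be bounded functions of $T$. Then $[a^{(r)}z^{(r)}]_j\prec\kappa$, and $P=\operatorname{av}(c\prod_r[a^{(r)}z^{(r)}])$ satisfies*

$$P-E(P|T)\prec h^{1/2}\kappa^k .$$

**Proof** The Marcinkiewicz–Zygmund inequality bounds every conditional $L^l$ norm of a factor by $C_l\kappa$. By Hölder's inequality the product has norms $O(\kappa^k)$. Cut $\{f\ge c_0/2\}$ by $O(1/h)$ consecutive intervals of equal length $O(h)$, longer than a kernel window. The contribution to $P$ from the $T_j$ in one interval has norms $O(h\kappa^k)$. The contributions from alternate intervals are conditionally independent. Apply the same inequality to the even and to the odd intervals, and then Markov's inequality. ∎

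**Proof of Lemma 4.1** Fix $(\delta,\vartheta)$. Let $\bar g(v)=E(Y_i|T_i=v)$ and $\mu(v)=E(Z_i|T_i=v)$, and write

$$Z_i=\mu(T_i)+\xi_i,\qquad Y_i=\bar g(T_i)+e_i,\qquad e_i=\varepsilon_i+\zeta_i .$$

On $\{f\ge c_0/4\}$, the functions $\bar g$ and $\mu$ are smooth jointly in $(v,\delta,\vartheta)$. Taylor's formula gives $\zeta_i=g'(T_i)(\vartheta-\delta)^\top\xi_i+O(q^2)$ in every conditional $L^l$ norm. Hence

$$\gamma(v):=E(\xi_ie_i|T_i=v)=g'(v)\Sigma(v)(\vartheta-\delta)+O(q^2),\qquad E(\xi_ie_i^2|T_i)=O(q^2). \tag{7}$$

Put $\chi_i=\xi_ie_i-\gamma(T_i)$. It differs from $\xi_i\varepsilon_i$ by a centred variable of order $q$. Let $\tilde\mu$ and $\tilde g$ be the residuals of $\mu(T_i)$ and $\bar g(T_i)$ from the local linear fit at $T_j$. Both are $O(h^2)$ within the window.

We have $\psi=\operatorname{av}(dC)$, where $C_j$ is the weighted covariance of the local linear residuals of $Z$ and $Y$:

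$$C=[\tilde\mu\tilde g]+[\gamma]+[\tilde\mu e+\tilde g\xi]-[\xi][e]-[\tilde u\xi][\tilde ue]+[\chi].$$

Also $d_j=d_j^0+d_j^1$, where $d_j^0=g'(T_j)+O(h+q)$ is a function of $T$ and $d_j^1=[\tilde ue]_j/(h\varsigma_j)$. Lemma 5.2 and (7) give the following contributions to $\psi$, with orders in the sense of $\prec$.

| Term of $C$ | Times $d^0$ | Times $d^1$ |
|---|---|---|
| $[\tilde\mu\tilde g]+[\gamma]$ | $-W(\delta-\vartheta)+O(h^4+n^{-\eta}q)$ | $O\{(h^4+q)/(h\sqrt n)\}$ |
| $[\tilde\mu e+\tilde g\xi]$ | $O(h^2n^{-1/2})$ | $O(n^{-1})$ |
| $[\xi][e]+[\tilde u\xi][\tilde ue]$ | $O(h^{1/2}s)$ | $O\{\kappa s+q^2/(nh^2)\}$ |
| $[\chi]$ | $P_1+O(qn^{-1/2})$ | $P_2+O\{qs+q^2/(nh^2)\}$ |

Here $P_1=\operatorname{av}(d^0[\xi\varepsilon])$ and $P_2=\operatorname{av}\{[\tilde u\varepsilon][\xi\varepsilon]/(h\varsigma)\}$. We used $h^{1/2}\kappa=n^{-1/2}$ and $\kappa^2=h^{1/2}s$. The terms $q^2/(nh^2)$ bound the conditional means, by the second part of (7).

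By (6), $\sum_j\hat\rho_jd_j^0w_{ij}=(\rho g')(T_i)+O_\prec(n^{-\eta})$. Conditioning on the $X_i$ then gives $P_1=S_n+O_\prec(n^{-1/2-\eta})$.

Next, $P_2=\sum_{i,l}c_{il}\xi_i\varepsilon_i\varepsilon_l$, where $c_{il}=0$ unless $|T_i-T_l|\le Ch$. Apply (6) to $\phi(u)=K(u)(u+x)K(u+x)$, whose integral is $J(x)$. This gives

$$c_{il}=\frac1n\sum_j\frac{\hat\rho_jw_{ij}w_{lj}\tilde u_{lj}}{h\varsigma_j}=\frac1{n^2h^2}\Big\{\frac\rho f(T_i)\,J\Big(\frac{T_l-T_i}h\Big)+O_\prec(n^{-\eta})\Big\}.$$

Given $T$, the diagonal terms of $P_2$ are independent and centred, so their sum is $O_\prec(n^{-3/2}h^{-2})=O_\prec(\kappa s)$. Given the $X_i$, the rest is a quadratic form with $O(n^2h)$ nonzero coefficients. We use the standard bound $\sum_{i\ne l}a_{il}\varepsilon_i\varepsilon_l\prec(\sum a_{il}^2)^{1/2}$. It shows that $U_h\prec s$, and that changing each coefficient by $O_\prec(n^{-2-\eta}h^{-2})$ changes the form by $O_\prec(n^{-\eta}s)$.

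For the relevant pairs, $\xi_i-\xi_l=Z_{il}+O(h)$, $T_i=V_i+O_\prec(q)$ and $V_{il}+\delta^\top Z_{il}=(1+|\delta|^2)^{1/2}T_{il}$. Since $J$ is odd, symmetrizing in $(i,l)$ gives $P_2=U_h(\delta)+O_\prec(n^{-\eta}s)$.

Setting $q=0$ yields the bound on $R(0,0)$. In general $q/(h\sqrt n)\prec n^{-1/2}+h^{1/2}s$, and $q^2/(nh^2)$ is its square. Since $h+s\ge n^{-2/5}$, all remainders are $O_\prec\{n^{-\eta}(h+s)\}$. Lemma 5.1 gives uniformity and the bound on $\partial R$. ∎

**Proof of Lemma 4.2** Write $\tilde\theta-\theta=(x/h)\theta+Bz$. The normal equations of Step 2 are

$$\begin{pmatrix}D_{11}&D_{12}\\D_{21}&D_{22}\end{pmatrix}\binom xz=\binom0\psi,\qquad D=\frac1n\sum_{i,j}\hat\rho_jd_j^2w_{ij}\binom{u_{ij}}{Z_{ij}}\binom{u_{ij}}{Z_{ij}}^{\!\top}.$$

The zero on the right comes from the normal equations of Step 1. Since $F=B^\top\tilde\theta/\theta_0^\top\tilde\theta$, we have exactly $F=\delta+\hat M\psi$, with

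$$\hat M=\frac{(1+|\delta|^2)^{1/2}}{1+x/h}\,(D_{22}-D_{21}D_{11}^{-1}D_{12})^{-1}.$$

Within a window, $Z_{ij}=\xi_i-\xi_j+O(h)$. By Lemma 5.2,

$$\sum_iw_{ij}u_{ij}Z_{ij}\prec h+\kappa,\qquad \sum_iw_{ij}Z_{ij}Z_{ij}^\top=\Sigma(T_j)+\xi_j\xi_j^\top+O_\prec(n^{-\eta}).$$

Also $d_j=\bar d_j+O_\prec\{n^{-\eta}(1+\lambda^{-1/2})\}$, where $\bar d_j=g'(T_j)+[\tilde u\varepsilon]_j/h\prec1+\lambda^{-1/2}$.

Up to errors $O_\prec\{n^{-\eta}(1+1/\lambda)\}$, we can make three replacements in $D_{22}$. First replace $d_j$ by $\bar d_j$. Then, conditioning on $T$ and the errors, replace $\xi_j\xi_j^\top$ by $\Sigma(T_j)$. Finally, by Lemma 5.2 and (6), replace $\bar d_j^2$ by the leading part of its conditional mean, which is $g'(T_j)^2+\sigma^2\|uK\|^2/\{\lambda f(T_j)\}$. Therefore

$$D_{22}=2(W+A/\lambda)+O_\prec\{n^{-\eta}(1+1/\lambda)\}.$$

The same calculation shows that $D_{11}$ is of exact order $1+1/\lambda$, and we have $D_{12}\prec(h+\kappa)D_{11}$. These bounds are uniform by Lemma 5.1. We also have

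$$\min(1,\lambda)(n^{-1/2}+s)\le2\min(n^{-1/2},h^{3/2}). \tag{8}$$

Since $x=-D_{11}^{-1}D_{12}z$ and $\psi\prec h+n^{-1/2}+s$,

$$x/h\prec(1+\lambda^{-1/2})\min(1,\lambda)(h+n^{-1/2}+s)\prec h+n^{-1/2}.$$

This proves the estimate for $\hat M$, and shows that $F$ is tame. Lemma 4.1 and (8) give the formula for $F(0,0)$, and also

$$F-\delta+MW(\delta-\vartheta)\prec n^{-\eta}h .$$

Lemma 5.1 now gives the derivatives of $F$. ∎

**Proof of Lemma 4.3** Given the $X_i$, a linear combination of the quantities concerned is a linear form plus an off-diagonal quadratic form in the errors. The two parts are uncorrelated.

In $U_h/s$ the coefficients are $O_\prec(n^{-1}h^{-1/2})$, with $O_\prec(nh)$ nonzero entries in each row. The operator norm is thus $O_\prec(h^{1/2})$, and the sum of squared coefficients involving any one error is $O_\prec(n^{-1})$. The latter also holds for $\sqrt nS_n$. By the invariance principle for multilinear polynomials of bounded degree and vanishing influences (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1), the errors may be replaced by normal ones. After diagonalization, all cumulants of order at least three tend to zero with the operator norm. It remains to find the conditional covariances.

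For the quadratic parts these are U-statistics in the $X_i$. Their variances are $O\{n^{-1}+(n^2h)^{-1}\}$, with $h$ the smaller bandwidth, so they may be replaced by their means. Substitute $V_2=V_1+\delta_n^\top Z_{12}-hu$ and use dominated convergence. The covariance at $t$ and $t'$ tends to

$$\iint zz^\top J(u+t^\top z)J(u+t'^\top z)\,du\,\nu(dz),$$

which is that of $\nabla G$. The same substitution gives $\langle J_k,J_l\rangle\Gamma$ for two bandwidths in fixed ratio, and the bound $O\{(h'/h)^{1/2}\}$ for $h'\ll h$. It also shows that every $t$-derivative of $U_h(\delta_n+ht)/s$ has bounded second moment. Sobolev's embedding gives tightness in $C^1$. The variance of $\sqrt nS_n$ follows from the law of large numbers. ∎

**Proof of Lemma 4.4** The spectral measure of $G$ is the image of $(2\pi)^{-1}|\hat\Lambda(\omega)|^2d\omega\,\nu(dz)$ under $(\omega,z)\mapsto\omega z$. It has a density and finite moments of all orders. Hence $G$ is smooth. Any finite set of distinct derivatives at distinct points has a nonsingular law, because a nonzero exponential polynomial vanishes only on a null set.

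By Borell's inequality, almost surely for large $R$, the derivatives of $G$ of order at most three are bounded by $\log R$ on $|t|\le2R$. All critical points of $H_b$ are almost surely nondegenerate (Azaïs and Wschebor, 2009, Proposition 6.5). A bounded trajectory therefore converges to a critical point. This point is not $0$, since $\nabla G(0)\ne0$.

*Boundedness.* For $b>0$ this follows from $H_b(t)\to\infty$. For $b=0$ we need an analogue of the long gradient curve theorem that Nazarov, Sodin and Volberg (2007) proved for a different random potential.

Suppose the derivative bounds hold and the trajectory leaves $|t|\le R$. Until it does so, $G$ increases by at most $2\log R$. The integral of $|\nabla G|$ with respect to arc length is therefore at most $C\log R$. Put $k=4m+1$ and cut the path at its first visits to the radii $2k,4k,\dots$. On one of the resulting arcs the integral is at most $CR^{-1}\log R$. Since $\nabla G$ is $C\log R$-Lipschitz,

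$$|\nabla G|\le\epsilon:=CR^{-1/2}\log R$$

on that whole arc.

Let $x_i$, $i=1,\dots,k$, be the first point of the arc at distance $i$ from its start. The mutual distances of these points lie in $[1,2k]$. For each $i$ the arc contains a point $x_i+\sqrt\epsilon\,e_i$ with $|e_i|=1$. Use Taylor's formula, round $x_i$ to a grid of mesh $\epsilon$, and round $e_i$ to a $\sqrt\epsilon$-net of the sphere. We obtain

$$|\nabla G(x_i)|\le C\epsilon\log R,\qquad |\nabla^2G(x_i)e_i|\le C\sqrt\epsilon\log R,\qquad i=1,\dots,k .$$

By stationarity, nonsingularity and compactness, these $2mk$ variables have a uniformly bounded joint density. Each configuration thus has probability at most $C(\epsilon^{3m/2}\log^{2m}R)^k$. There are at most $CR^m\epsilon^{-k(3m-1)/2}$ configurations. The total is $CR^m\epsilon^{k/2}\log^{2mk}R\to0$, which proves boundedness.

*The limit is a local minimum.* The stable manifolds of the other critical points form a Lebesgue null set. By Fubini's theorem, for almost every $x$, the trajectory from $x$ almost surely does not converge to such a point. Up to a constant, $H_b(x+t)$ has the law of $H_b(t)+bx^\top Wt$. It therefore suffices to show that, on any ball, adding a linear function to $G$ gives an equivalent law.

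Shift $\mathbb W$ by the square integrable function $u\,(y^\top z)\,1\{|u|\le C,|z|\le1\}$. For $C$ large, this adds

$$-t^\top\Big(\int_{|z|\le1}zz^\top\nu(dz)\Big)y$$

to $G(t)$ throughout the ball. The matrix is positive definite, because $\nu$ has a continuous density that is positive at zero. The Cameron–Martin theorem gives the equivalence. ∎

**Proof of Lemma 4.5** Use the norm $|t|_A=(t^\top At)^{1/2}$. Choose a ball about $t(\infty)$ on which $\nabla^2H\ge c_1I$ with $c_1>0$. For small $\epsilon$, the field $\tilde\phi$ has a zero $\tilde t=t(\infty)+O(\epsilon)$. Expanding the square gives

$$|t_{k+1}-\tilde t|_A^2\le(1-c_2\alpha)|t_k-\tilde t|_A^2$$

whenever $t_k$ is in the ball, for some $c_2>0$. The flow enters the concentric ball of one quarter the radius in finite time. On bounded time intervals, Gronwall's inequality gives $t_{\lfloor x/\alpha\rfloor}=t(x)+O(\epsilon)$. So the sequence enters the ball of half the radius, and then converges to $\tilde t$. ∎

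**Proof of Lemma 4.6** In the operator norm for $|\cdot|_W$, the matrix $L_k$ has norm $\frac12\{1+a^*/(\lambda_k+a^*)\}\in[\frac12,1]$. The sum of $1/\lambda_k$ over $\lambda_k\ge1$ is bounded, and $h_k^2$ is halved at each step. With $\bar h_l=\max(h_l,n^{-1/3})$, it follows that

$$|\Pi_{k,l}|\le C\min\{1,\bar h_l^2/h_k^2\}. \tag{9}$$

Since $N=O(\log n)$, (9) remains true if each factor is perturbed by $O(n^{-\eta})$. The product then changes by $O(n^{-\eta}\log n)$.

Put $x_k=\delta_k-\vartheta-W^{-1}S_n$. As long as $(\delta_k,\vartheta)\in\mathcal R_{h_k}$, Lemma 4.2 gives, with probability tending to one,

$$x_{k+1}=\{L_k+O(n^{-\eta})\}x_k+M_kU_{h_k}(0)+O(h_k^3+n^{-1/2-\eta}).$$

We have $x_1=O_P(h_1^2)$ because $h_1\ge n^{-1/4}$. Also

$$\sum_kE|M_kU_{h_k}(0)|\le Cn^{-1/2}\sum_k\min(\lambda_k^{1/2},\lambda_k^{-1/2})=O(n^{-1/2}).$$

Iterating and using (9), we obtain

$$x_l=\sum_{k<l}\Pi_{k+1,l}M_kU_{h_k}(0)+O_P(\bar h_l^2)+o_P(n^{-1/2}),$$

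uniformly in $\vartheta$ and in $l\le N$ up to and including the first exit from the regions. Thus $\delta_l=O_P(h_l^2+n^{-1/2})$ uniformly, and with probability tending to one there is no exit. If $nh^3\to0$, then $\bar h_N^2=n^{-2/3}$ and (3) follows.

For two runs put $\Delta_k=\delta_k-\delta_k'-(\vartheta-\vartheta')$. The regions are convex, so Lemma 4.2 gives

$$\Delta_{k+1}=\{L_k+O(n^{-\eta})\}\Delta_k+O(n^{-\eta})|\vartheta-\vartheta'| .$$

Now (4) follows from (9) and $n^{-2/3}h_1^{-2}\le n^{-1/6}$. ∎
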